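# Which inter-agent couplings make cooperative LQR tractable? A complete classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning methods for the cooperative linear quadratic regulator (LQR) search over structured static gains, guided by a state graph, an observation graph and a cost graph. We determine all triples of graphs on which this search is guaranteed to succeed. The graphs define a partition of the agents into *teams*, and the answer depends only on whether the members of each team all observe one another. If they do, a static gain is optimal among all causal policies, and multi-agent policy iteration learns it with polynomially many samples. For every other fixed triple, it is NP-hard to approximate the best static gain within any factor polynomial in the dimension, even when the model and a stabilizing gain are given. Every such triple also has instances of bounded dimension on which policy iteration with an exact critic stays an arbitrarily large factor above the optimum. The hard side includes two dynamically decoupled agents in a leader-follower configuration.

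## 1 Introduction

Multi-agent reinforcement learning (MARL) for cooperative control faces two difficulties. The first is statistical: a critic that depends on the joint state and control is expensive to estimate. Coupling information helps here. Jing et al. (2024) describe a multi-agent system by a state graph, an observation graph and a cost graph. Syed and Bai (2025) use these graphs to decompose the local Q-functions of cooperative LQR exactly, and build a multi-agent least square policy iteration (MALSPI) algorithm on the decomposition.

The second difficulty is that a good critic need not lead to a good controller. Optimization over structured static gains is nonconvex, and its feasible set can have exponentially many components (Feng and Lavaei, 2020). Syed and Bai note that tractable algorithms are known only for special information structures, and they leave the convergence of MALSPI open.

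In this paper we classify all triples of coupling graphs with self-loops. A single graphical condition, checkable in $O(N^3)$ time for $N$ agents, is necessary and sufficient for each of the following:

- static gains are optimal among causal policies;
- policy iteration converges globally from a decentralized initial gain;
- the problem can be approximated in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.

The classical tractability conditions are partial nestedness (Ho and Chu, 1972), quadratic invariance (Rotkowitz and Lall, 2006) and poset causality (Shah and Parrilo, 2013; see also Lamperski and Lessard, 2015). Lessard and Lall (2016) prove a converse, showing that quadratic invariance is necessary for convexity of the set of Youla parameters. These results concern controllers with memory. We show that none of the three conditions makes the static problem tractable. McCurdy, Collins and Jensen (2026) give conditions under which the unconstrained LQR gain is decentralized, but their conditions are on the numerical parameters.

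The closest negative results are those of Blondel and Tsitsiklis (1997) on constrained stabilization, and the recent proofs that unconstrained static output feedback stabilization is NP-hard (Löfberg, 2026; Ahmadi et al., 2026; Barkai and Shames, 2026; Liu, 2026). Those reductions are free to choose the plant and the feedback structure, so they do not identify the hard graphs. Our setting differs in three ways. First, the three graphs are arbitrary and fixed in advance. Second, each agent observes its entire own state and a decentralized stabilizing gain is supplied, so stabilization is trivial. Third, observation edges cannot be deleted, so a reduction must prevent agents from using their neighbors as memory or as communication channels. Our main construction embeds static output feedback into every triple that violates the condition.

Section 2 sets up the problem. Section 3 introduces teams, and Section 4 proves convergence when the condition holds. Section 5 treats all remaining graphs, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendix.

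*Notation:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $e_k$ for the $k$th standard basis vector. For a stationary random signal $z$, let $\|z\|_2=(\mathbb E|z(t)|^2)^{1/2}$.

## 2 Formulation of the problem

We use the model of Syed and Bai (2025). Agent $i\in\mathcal V=\{1,\dots,N\}$ has state $x_i\in\mathbb R^{n_x}$, control $u_i\in\mathbb R^{n_u}$, and three index sets $\mathcal I_S^i,\mathcal I_O^i,\mathcal I_C^i$. We assume that each of these sets contains $i$. The dynamics, control law and stage cost are

$$x_i(t+1)=\sum_{j\in\mathcal I_S^i}\big(A_{ij}x_j(t)+B_{ij}u_j(t)\big)+w_i(t),\qquad u_i(t)=\sum_{j\in\mathcal I_O^i}K_{ij}x_j(t),$$

$$c_i=x_{\mathcal I_C^i}^\top S_i\,x_{\mathcal I_C^i}+u_{\mathcal I_C^i}^\top R_i\,u_{\mathcal I_C^i},\qquad S_i\succeq0,\quad R_i\succ0 .$$

The noises are independent standard Gaussian vectors. The graphs $\mathcal G_S,\mathcal G_O,\mathcal G_C$ have an edge $(j,i)$ when $j$ lies in the corresponding index set of $i$. We say that $i$ *observes* $j$ if $j\in\mathcal I_O^i$. We say that $j$ *reaches* $i$ if $\mathcal G_{SO}=\mathcal G_S\cup\mathcal G_O$ has a directed path from $j$ to $i$.

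Write $\sum_ic_i=x^\top Sx+u^\top Ru$, and assume $S\succ0$. A gain is *structured* if it respects $\mathcal G_O$, and *local* if $K_{ij}=0$ for all $i\ne j$. An *instance* consists of dimensions $n_x,n_u$ and matrices compatible with the graphs, such that some structured gain is stabilizing.

For a stabilizing gain $K$, put $L_K=A+BK$ and define

$$\Sigma_K=L_K\Sigma_KL_K^\top+I,\qquad P_K=L_K^\top P_KL_K+S+K^\top RK.\tag{1}$$

The average cost is $J(K)=\operatorname{Tr}P_K=\operatorname{Tr}\big((S+K^\top RK)\Sigma_K\big)$. We set $J(K)=\infty$ if $K$ is not stabilizing. The sublevel sets of $J$ are compact, and $J_*$ denotes its minimum over structured gains.

A *causal policy* lets $u_i(t)$ be any measurable function of the present and past states of the agents that $i$ observes. Its cost is the upper limit of the expected time-averaged cost, starting from $x(0)=0$.

Sample complexity bounds for LQR depend on conditioning as well as on dimension. We therefore measure an instance with an initial stabilizing gain $K_0$ by

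$$\Theta=\max\big\{N(n_x+n_u),\ \|A\|,\ \|B\|,\ \|S^{\pm1}\|,\ \|R^{\pm1}\|,\ J(K_0)\big\}.$$

## 3 Decomposition into teams

Two distinct agents are *state-coupled* if an edge of $\mathcal G_S$ joins them, in either direction. They are *cost-coupled* if both belong to some set $\mathcal I_C^k$.

**Definition 3.1.** Two agents are *linked* if they are state-coupled, or if they are cost-coupled and one of them reaches the other. The connected components of the resulting undirected graph are called *teams*. The triple $(\mathcal G_S,\mathcal G_O,\mathcal G_C)$ is *team-complete* if any two members of the same team observe each other.

Team-completeness is decided by computing the cost-coupled pairs and one transitive closure. It does not require different teams to be isolated: they may share costs, or observe each other.

The matrices $A$ and $B$ are block diagonal with respect to the teams. We denote the blocks of a team $T$ by $A_T$ and $B_T$.

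**Theorem 3.1 (Team decomposition theorem).** *Suppose that the graphs are team-complete. For each team $T$, let $K_T^*$ be the optimal gain of the unconstrained LQR problem $(A_T,B_T,S_{TT},R_{TT})$. Then $K^*=\operatorname{diag}_T(K_T^*)$ is structured and is optimal among all causal policies.*

## 4 Multi-agent policy iteration on teams

MALSPI alternates least-squares policy evaluation (LSTDQ) with a deterministic policy gradient step. With an exact critic, and with expectations taken in the steady state of the current policy, its update is

$$K_{l+1}=K_l-\alpha\nabla J(K_l),\qquad \nabla J(K)=2\,\Pi\big[(RK+B^\top P_KL_K)\Sigma_K\big].\tag{2}$$

Here $\Pi$ sets to zero the blocks forbidden by $\mathcal G_O$. The direct and indirect architectures of Syed and Bai both give (2), which we call *exact MALSPI*. A gain is *team-diagonal* if it is block diagonal with respect to the teams. Every local gain is team-diagonal.

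**Theorem 4.1 (Convergence theorem).** *Suppose that the graphs are team-complete and that $K_0$ is team-diagonal and stabilizing. There is $\beta=\operatorname{poly}(\Theta)\ge1$ such that the following hold for $0<\alpha\le1/(2\beta^2)$.*

*(a) The iterates of (2) are team-diagonal. If each gradient is replaced by a team-diagonal estimate with Frobenius error at most $\delta\in[0,1/\beta]$, then*

$$J(K_l)-J_*\le\Big(1-\frac{\alpha}{2\beta}\Big)^l\big(J(K_0)-J_*\big)+\beta\delta^2 .$$

*(b) Let $\varepsilon,p\in(0,1)$. Take $\alpha=1/(2\beta^2)$, use LSTDQ critics and sampled state covariances, and update only the team-diagonal blocks. Then $\operatorname{poly}\big(\Theta,\log\frac1{\varepsilon p}\big)/\varepsilon$ transitions suffice to obtain $J(K)\le J_*+\varepsilon$ with probability at least $1-p$.*

The graphical condition makes the team-diagonal subspace invariant under (2). On that subspace, the single-agent results of Fazel et al. (2018) and Krauth, Tu and Recht (2019) apply.

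## 5 Theoretical analysis of the remaining graphs

We first show that team-completeness can fail in only three ways.

**Lemma 5.1.** *Suppose that the graphs are not team-complete. Then there is a path of distinct agents $b=i_0,\dots,i_\ell=c$, with consecutive agents linked, such that $b$ does not observe $c$ and one of the following holds.*

- *(I) Some agent $o$ on the path is observed by every agent on the path.*
- *(II) $\ell=1$, and $(c,b)$ is an edge of $\mathcal G_S$.*
- *(III) $\ell=1$, the two agents are cost-coupled, $c$ does not observe $b$, and $\mathcal G_O$ has a directed path from $c$ to $b$.*

For $F\in\mathbb R^{n\times n}$, $G\in\mathbb R^{n\times m}$ and $\xi\in\mathbb R^m$, define

$$F_\xi=F+G\xi e_1^\top,\qquad H(\xi)=\sum_{t\ge0}\|F_\xi^t\|_F^2 .$$

Thus $H(\xi)$ is finite exactly when $\xi$ is a stabilizing static feedback from the first state coordinate.

**Lemma 5.2.** *From a not-all-equal 3-SAT formula with $m$ variables, one can compute in polynomial time rational matrices $F,G$ of polynomially bounded norm with the following properties. If the formula is satisfiable, then $H(\xi)$ is polynomially bounded for some $\xi\in\{\pm1\}^m$. Otherwise $H(\xi)=\infty$ for every $\xi\in\mathbb R^m$.*

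The hardness in Lemma 5.2 is known. Liu (2026), in particular, proves strong NP-hardness with a single input and gains in $\{\pm1\}$. We include a proof because we need the discrete-time bound on $H$.

The next proposition is the main step.

**Proposition 5.1 (Embedding).** *Suppose that the graphs are not team-complete. There is a constant $C$, depending only on $N$, with the following property. Let $F$, $G$ and $\eta\in(0,1)$ be rational, and let $\gamma\ge\max\{1,\|F\|,\|G\|\}$. One can construct in polynomial time an instance on these graphs and a local stabilizing gain, with*

$$n_x=n_u\le C(n+m),\qquad \Theta\le C\gamma^2(n+m)\eta^{-2},$$

*such that:*

*(a) Every $\xi$ gives a structured gain $K^\xi$ with $J(K^\xi)\le C(1+|\xi|^2)(H(\xi)+m)$.*

*(b) There is a continuous map $K\mapsto\xi(K)$ on stabilizing structured gains, with $\xi(K^\xi)=\xi$, for which*

$$J(K)\le(104N\gamma^2\eta)^{-1/2}\quad\Longrightarrow\quad H(\xi(K))\le2J(K).$$

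In the construction, agent $c$ must announce the control of agent $b$ one step ahead, in a register that $b$ cannot see. A control that can be announced in advance cannot depend much on coordinates that receive large fresh noise. We arrange that only one useful coordinate visible to $b$ has small noise. Every cheap gain then acts as a static output feedback, however many other coordinates $b$ observes.

**Theorem 5.1 (Hardness theorem).** *Fix any triple of graphs that is not team-complete.*

*(a) For every fixed $k$, it is NP-hard to find a structured gain with*

$$J(K)\le\max\{\Theta^{1/5},\,n_x^k\}\,J_* .$$

*This holds even if a local stabilizing gain is given and $\Theta$ is polynomial in $n_x$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\operatorname{poly}(\Theta)$ attains this factor with probability $2/3$.*

*(b) For every $M\ge1$, there is an open-loop stable instance with a local minimizer of cost greater than $MJ_*$. On this instance, exact MALSPI started at $K_0=0$ with any sufficiently small step size has $J(K_l)>MJ_*$ for all $l$.*

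*(c) For every $M\ge1$, there is an instance on which a linear causal policy with finite memory has cost less than $J_*/M$.*

*In (b) and (c), the agent dimensions depend only on $N$.*

Combining the three theorems gives the classification.

**Corollary 5.1 (Dichotomy).** *For any triple of coupling graphs, statements 1–3 are equivalent. If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to statement 4.*

1. *The graphs are team-complete.*
2. *On every instance, some structured static gain is optimal among all causal policies.*
3. *On every instance, and from every local stabilizing gain, the cost of exact MALSPI converges to $J_*$ for all sufficiently small step sizes.*
4. *Given a rational instance and a local stabilizing gain, a structured gain of cost at most $2J_*$ can be found in time polynomial in $\Theta$ and the input length.*

## 6 Examples

For two agents, the classification is as follows.

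| Coupling | Neither observes the other | One observes the other | Mutual observation |
|---|---|---|---|
| None | tractable | tractable | tractable |
| Cost only | tractable | **hard** | tractable |
| State, with or without cost | **hard** | **hard** | tractable |

Tractability is therefore not monotone in the observation graph. For general $N$, if $\mathcal G_S$ is weakly connected, then the only tractable observation graph is the complete one.

Both eight-agent networks simulated by Syed and Bai (2025) are on the hard side. In their Example 1, agents 1 and 2 are state-coupled. In their leader-follower Example 2, these agents are cost-coupled. In both, agent 2 observes agent 1 but not conversely, which is obstruction (I). Yet both networks are partially nested and poset-causal, and every local Q-function depends on at most three agents. This conclusion concerns the graphs, not the particular matrices used in those simulations.

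Large Q-functions, on the other hand, are compatible with tractability. Let the dynamics be decoupled, and let each agent observe itself and agent 1. Put $\mathcal I_C^1=\{1\}$ and $\mathcal I_C^i=\{2,\dots,N\}$ for $i\ge2$. The value dependence set of Syed and Bai is then all of $\mathcal V$ for every $i\ge2$. However, all teams are singletons, so Theorems 3.1 and 4.1 apply.

## 7 Conclusion

Every triple of coupling graphs either reduces cooperative LQR to independent Riccati equations or can encode static output feedback. In the first case, policy iteration learns a globally optimal policy. In the second, no improvement of the critic can yield an efficient global guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A positive result for such graphs must therefore restrict the numerical data or the agent dimensions, or change the policy class. The corresponding classification for controllers with memory is not addressed here.

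## References

- A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
- G. Barkai and I. Shames. On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728, 2026.
- V. D. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 1997.
- M. Fazel, R. Ge, S. M. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018. arXiv:1801.05039.
- H. Feng and J. Lavaei. Connectivity properties of the set of stabilizing static decentralized controllers. *SIAM J. Control Optim.*, 2020.
- Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control*, 1972.
- G. Jing, H. Bai, J. George, A. Chakrabortty and P. K. Sharma. Distributed multiagent reinforcement learning based on graph-induced local value functions. *IEEE Trans. Automat. Control*, 2024.
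- K. Krauth, S. Tu and B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. *NeurIPS*, 2019. arXiv:1905.12842.
- A. Lamperski and L. Lessard. Optimal decentralized state-feedback control with sparsity and delays. *Automatica*, 2015.
- L. Lessard and S. Lall. Convexity of decentralized controller synthesis. *IEEE Trans. Automat. Control*, 2016.
- Z. Liu. Computational complexity of static output feedback stabilization. arXiv:2610.00390, 2026.
- J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
- A. McCurdy, I. Collins and E. Jensen. Conditions for complete decentralization of the linear quadratic regulator. arXiv:2604.03490, 2026.
- M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automat. Control*, 2006.
- T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
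- P. Shah and P. A. Parrilo. $\mathcal H_2$-optimal decentralized control over posets: a state-space solution for state-feedback. *IEEE Trans. Automat. Control*, 2013.
- S. P. Q. Syed and H. Bai. Exploiting inter-agent coupling information for efficient reinforcement learning of cooperative LQR. *L4DC*, 2025. arXiv:2504.20927.

# Appendix

## A Proof of Theorem 3.1

Let $T\ne T'$ be teams. Under team-completeness,

$$\text{some member of $T$ reaches some member of $T'$}\quad\Longrightarrow\quad S_{TT'}=0,\ \ R_{TT'}=0.\tag{3}$$

Indeed, teams are cliques of $\mathcal G_O$, so every member of $T$ then reaches every member of $T'$. A cost-coupled pair across the two teams would be linked, which is impossible.

Each pair $(A_T,B_T)$ is stabilizable because $(A,B)$ is. Let $J_T^*$ be the optimal average cost of its LQR problem. The gain $K^*$ is structured by team-completeness. Under $K^*$ the teams are independent and centered, so $J(K^*)=\sum_TJ_T^*$.

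For the lower bound we split the trajectory by noise source, as in Shah and Parrilo (2013). Conditional expectations let us do this for nonlinear policies. Consider a causal policy of finite cost, so that $z(t)=(x(t),u(t))$ is square integrable. Put

$$z^{(T)}(t)=\mathbb E[z(t)\mid w_T]-\mathbb Ez(t),$$

where $w_T$ is the entire noise sequence of team $T$.

Let $Y=\operatorname{diag}(S,R)$. For the inner product $\mathbb E[z^\top Yz']$, the vectors $z^{(T)}(t)$ are the projections of $z(t)$ onto mutually orthogonal subspaces. Bessel's inequality gives

$$\mathbb E\,z(t)^\top Yz(t)\ge\sum_T\mathbb E\,z^{(T)}(t)^\top Yz^{(T)}(t).$$

By induction on $t$, the state and control of agent $i$ depend only on the noises of agents that reach $i$. Hence $z^{(T)}$ is supported on agents reachable from $T$. By (3), its cost has no cross term between $T$ and the other agents, so it is at least the cost of its $T$-block.

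That block satisfies $x(t+1)=A_Tx(t)+B_Tu(t)+w_T(t)$, with $u(t)$ a function of $w_T(0),\dots,w_T(t-1)$. By ordinary LQR optimality, the lower limit of its average cost is at least $J_T^*$. Summing over $T$ proves the theorem. ∎

## B Proof of Theorem 4.1

**Invariance.** Suppose that $A$, $B$ and a stabilizing gain $K$ are block diagonal for some partition of the agents. Then so are $L_K$ and $\Sigma_K$. The $(T,T')$ block of $(RK+B^\top P_KL_K)\Sigma_K$ is

$$(R_{TT'}K_{T'}+B_T^\top P_{TT'}L_{T'})\Sigma_{T'},\qquad P_{TT'}=\sum_{t\ge0}(L_T^t)^\top(S_{TT'}+K_T^\top R_{TT'}K_{T'})L_{T'}^t.\tag{4}$$

It vanishes if $S_{TT'}=0$ and $R_{TT'}=0$.

Now take the partition into teams. If $\Pi$ retains any entry of an off-diagonal block, then a member of one team observes a member of the other. By (3), that block vanishes. So $\nabla J(K)$ is team-diagonal whenever $K$ is. On team-diagonal gains, $J$ is the sum of the teams' unconstrained LQR costs, and the blocks of $\nabla J$ are their gradients.

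**Smoothness.** This step holds for all graphs. If $J(K)\le2\Theta$, then $\operatorname{Tr}\Sigma_K\le2\Theta^2$ and $\|K\|_F^2\le2\Theta^2$. By (1), every $K'$ within a suitable distance $1/\operatorname{poly}(\Theta)$ of $K$ satisfies

$$\Sigma_K-L_{K'}\Sigma_KL_{K'}^\top\succeq I/2 .$$

Such a $K'$ is stabilizing and has $\Sigma_{K'}\preceq2\Sigma_K$. The solution operators of both Lyapunov equations at $K'$ therefore have norm at most $\sum_t\|L_{K'}^t\|^2\le4\Theta^2$.

Differentiating (1) twice now gives $\beta=\operatorname{poly}(\Theta)\ge1$ such that the gradient and Hessian of $J$ have norm at most $\beta$ within distance $1/\beta$ of the set $\{J\le2\Theta\}$.

**Descent.** Lemma 3 of Fazel et al. (2018) states that, for unconstrained LQR and a stabilizing gain $K$,

$$J(K)-J(K^*)\le\frac{\|\Sigma_{K^*}\|}{\sigma_{\min}(\Sigma_K)^2\,\sigma_{\min}(R)}\|\nabla J(K)\|_F^2 .$$

Apply this to each team, and use $\Sigma_K\succeq I$ and Theorem 3.1. After enlarging $\beta$, we get $J(K)-J_*\le\beta\|\nabla J(K)\|_F^2$ for all stabilizing team-diagonal $K$.

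Suppose $J(K_l)\le2\Theta$, and let $g$ be the gradient estimate. The step has length at most $\alpha(\beta+\delta)\le1/\beta$. Taylor's theorem gives

$$J(K_{l+1})\le J(K_l)-\alpha\langle\nabla J(K_l),g\rangle+\frac\alpha2\|g\|_F^2\le J(K_l)-\frac\alpha2\|\nabla J(K_l)\|_F^2+\frac\alpha2\delta^2 .$$

Together with gradient domination, this proves (a) by induction. The induction continues because the bound in (a) implies $J(K_{l+1})\le\Theta+1\le2\Theta$.

**Sampling.** Let $Q$ be the matrix of the Q-function of $K$. The required gradient blocks are the team-diagonal blocks of $2(Q_{ux}+Q_{uu}K)\Sigma_K$. It suffices to estimate $Q$ and $\Sigma_K$ to accuracy $\delta'=\delta/\operatorname{poly}(\Theta)$.

Every gain with $J(K)\le2\Theta$ satisfies $\|L_K^t\|\le\tau\rho^t$, where $\tau^2=2\Theta^2$ and $\rho^2=1-1/(2\Theta^2)$. Collect fresh data using $K_0$ and unit Gaussian exploration noise.

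Theorem 2.1 of Krauth, Tu and Recht (2019) bounds the LSTDQ error from $n_s\ge\nu$ transitions by $\nu/\sqrt{n_s}$, with probability $1-p'$. Here $\nu$ is polynomial in the dimensions, in $\tau$, $1/\rho$, $1/(1-\rho)$ and $\log(n_s/p')$, and in the norms of $A$, $B$, $Q$, the two gains and the state covariance of the data. All of these except the logarithm are $\operatorname{poly}(\Theta)$. Their convention $n_u\le n_x$ can be met by appending white-noise states.

To estimate $\Sigma_K$, use the empirical covariance of the endpoints of independent on-policy rollouts of length $\operatorname{poly}(\Theta)\log(1/\delta')$. By Gaussian concentration, $\operatorname{poly}(\Theta)\log(2/p')/\delta'^2$ rollouts suffice.

Take $\delta^2=\varepsilon/(2\beta^2)$ and apply a union bound over $\lceil4\beta^3\log(2\Theta/\varepsilon)\rceil$ iterations. This proves (b). ∎

## C Proof of Lemma 5.1

We consider four cases, assuming in each that the earlier ones do not occur.

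**Case 1.** In some linked pair, exactly one agent observes the other. Call the observer $c$ and the other agent $b$. Then (I) holds with $o=b$.

**Case 2.** In some state-coupled pair, neither agent observes the other. Then (II) holds.

**Case 3.** In some linked pair, neither agent observes the other. This pair is cost-coupled, and one of its agents, say $c$, reaches the other, $b$. All state-coupled pairs now observe each other, so $\mathcal G_{SO}=\mathcal G_O$. Then (III) holds.

**Case 4.** All linked pairs observe each other. Choose teammates $b,c$ such that $b$ does not observe $c$, at the smallest possible distance $\ell$ in the graph of links. Then $\ell\ge2$. On a shortest path between them, $i_1$ is within distance $\ell-1$ of every agent of the path. By minimality, all of these agents observe $i_1$. Then (I) holds with $o=i_1$. ∎

## D Proof of Lemma 5.2

In this appendix, all constants are absolute and $\mathrm i$ is the imaginary unit. We encode each constraint by a cubic polynomial and place the cubics at well-separated frequencies of one feedback loop.

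**The cubics.** Define

$$U_\lambda(s)=(s+1)\big(s^2+(1+\lambda)s+1-\lambda\big),\qquad V_\mu(s)=s^3+(\mu+2)(s^2+s)+4\mu+\tfrac{19}4 .$$

Represent the literals by $\pm\xi_i$. List the following cubics as $q_1,\dots,q_r$:

- $V_{\xi_i}$ and $U_{\xi_i/2}$ for each variable;
- $U_\lambda$ for each clause, where $\lambda$ is half the sum of its three literals.

The Hurwitz determinant of $V_\mu$ is $(\mu+2)^2-(4\mu+\frac{19}4)=\mu^2-\frac34$. Thus $V_{\pm1}$ and $U_{\pm1/2}$ are Hurwitz stable. For these four polynomials $q$, there is $c_1>0$ with $|q(s)/(s+1)^3|\ge c_1$ on $\operatorname{Re}s\ge0$.

Every member of the family

$$\{U_\lambda/|\lambda|:|\lambda|\ge\tfrac65\}\ \cup\ \{\pm(s^2-1)\}\ \cup\ \{V_\mu:|\mu|\le\tfrac45\}$$

is nonzero and has a zero in $\operatorname{Re}s>0$. The family is compact, since $U_\lambda/|\lambda|\to\pm(s^2-1)$ as $\lambda\to\pm\infty$.

Rouché's theorem and a finite cover therefore give constants $c_0,R_0>0$ with the following property. Each member $q$ has a zero inside some closed disc contained in $\{\operatorname{Re}s>0,\ |s|\le R_0\}$, on whose boundary $|q(s)/(s+1)^3|\ge c_0$.

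**One loop.** Write

$$g_j(s)=\frac{q_j(s)}{(s+1)^3}-1=\sum_{k=1}^3\frac{\beta_{jk}}{(s+1)^k}.$$

The vector $\beta_j\in\mathbb R^3$ is affine in $\xi$. Let $\Lambda$ be the maximum of $1$ and all values $|\lambda|$ for which $U_\lambda$ is on the list. Since $|\xi_i|\le2\Lambda$, we have $|g_j(s)|\le C_0\Lambda/|s+1|$ on $\operatorname{Re}s\ge0$.

Put $g_{-j}=g_j$, $q_{-j}=q_j$ and $D=D_0r$, and define

$$\phi(s)=1+\sum_{0<|j|\le r}g_j(s-\mathrm ijD).$$

Fix the integer $D_0>2R_0$ so large that $4C_0/D_0<\frac12\min\{c_0,c_1\}$.

Let $\operatorname{Re}s\ge0$, let $jD$ be the listed frequency nearest to $\operatorname{Im}s$, and put $s'=s-\mathrm ijD$. All other frequencies are at distance at least $D/2$, so

$$\Big|\phi(s)-\frac{q_j(s')}{(s'+1)^3}\Big|\le\frac{4C_0\Lambda}{D_0}<\frac\Lambda2\min\{c_0,c_1\}.\tag{5}$$

If $\xi\in\{\pm1\}^m$ satisfies the formula, then every $q_j$ is one of the four stable cubics and $\Lambda=1$. Hence $|\phi|\ge c_1/2$ on $\operatorname{Re}s\ge0$.

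Now suppose that the formula is unsatisfiable, and let $\xi$ be arbitrary.

- If $\Lambda\ge6/5$, choose a cubic $q_j=U_\lambda$ with $|\lambda|=\Lambda$.
- If $\Lambda<6/5$, then some $|\xi_i|\le4/5$. Otherwise the signs of $\xi$ would violate a clause, and that clause would have $|\lambda|>6/5$. Choose $q_j=V_{\xi_i}$.

In both cases $|q_j(s')/(s'+1)^3|\ge c_0\Lambda/2$ on the boundary of the corresponding disc. By (5) and Rouché's theorem, $\phi$ has a zero in $\operatorname{Re}s>0$.

**Realization.** Let $A_0$ be the upper $3\times3$ Jordan block with eigenvalue $-1$, and let $\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Set

$$\mathbf A=\operatorname{diag}_{j=1}^r(A_0\otimes I_2+jD\,I_3\otimes\Omega).$$

Let $\mathbf c$ stack $r$ copies of $e_1\otimes e_1$, and let $\mathbf b(\xi)$ stack the vectors $2\beta_j\otimes e_1$. Block $j$ has impulse response $2\cos(jDt)\,e_1^\top e^{A_0t}\beta_j$. Hence $\phi=1+\mathbf c^\top\mathbf R\mathbf b$, where $\mathbf R(s)=(sI-\mathbf A)^{-1}$. For $\mathbf M=\mathbf A-\mathbf b\mathbf c^\top$,

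$$\det(sI-\mathbf M)=\phi(s)\det(sI-\mathbf A),\qquad (sI-\mathbf M)^{-1}=\mathbf R-\mathbf R\mathbf b\mathbf c^\top\mathbf R/\phi .$$

If the formula is unsatisfiable, then $\mathbf M$ has an eigenvalue with positive real part for every $\xi$. So $I+\theta\mathbf M$ is unstable for every $\theta>0$.

For a satisfying assignment, $\mathbf M$ is Hurwitz stable, $|\mathbf b||\mathbf c|=O(r)$ and $\|\mathbf M\|=O(r^2)$. Since $\|e^{\mathbf At}\|=\|e^{A_0t}\|$, we have $\|\mathbf R(\mathrm i\omega)\|=O(1)$ and $\int\|\mathbf R(\mathrm i\omega)\|_F^2\,d\omega=O(r)$. By Parseval's identity, the solution of $\mathbf MX+X\mathbf M^\top=-I$ has $\operatorname{Tr}X=O(r^3)$.

Take $\theta=1/(D_1r^7)$ for a large integer constant $D_1$, and put $L=I+\theta\mathbf M$. Then

$$LXL^\top=X-\theta I+\theta^2\mathbf MX\mathbf M^\top\preceq X-\tfrac\theta2I .$$

Therefore $\sum_t\|L^t\|_F^2\le2\operatorname{Tr}X/\theta=O(r^{10})$.

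Finally, let $Z$ be the identity matrix with its first row replaced by $\mathbf c^\top$. Then $\mathbf c^\top Z^{-1}=e_1^\top$ and $\|Z^{\pm1}\|^2=O(r)$. Because $\mathbf b$ is affine in $\xi$, we can write $ZLZ^{-1}=F+G\xi e_1^\top$ with rational $F,G$ of polynomially bounded norm. A satisfying assignment has $H(\xi)=O(r^{12})$. ∎

## E Proof of Proposition 5.1

Take the path $b=i_0,\dots,i_\ell=c$ of Lemma 5.1. In cases (II) and (III), put $o=c$. In cases (I) and (II), put $h=1$. In case (III), take a shortest path $c\to j_1\to\dots\to j_h\to b$ in $\mathcal G_O$. Then $h\ge1$, and $j_h$ is the only one of $j_1,\dots,j_h$ that $b$ observes. Constants $C$ depend only on $N$.

### Construction

Every state coordinate receives its own independent noise, which we omit from the equations. A coordinate is *loud* if its noise has variance $1$, and *quiet* if its noise has variance $\eta^2$. We rescale to unit noise below.

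1. Agent $o$ has states $p^0,\dots,p^h\in\mathbb R^n$ and controls $a_o\in\mathbb R^m$, $v\in\mathbb R^n$, with
$$p^0(t+1)=Fp^h(t)+Ga_o(t)+v(t),\qquad p^k(t+1)=p^{k-1}(t)\quad(1\le k\le h).$$
The first coordinates of $p^1,\dots,p^h$ are quiet. All other coordinates of $p^0,\dots,p^h$ are loud. Write $y=p_1^h$.
2. Every other agent $i$ on the path $i_0,\dots,i_\ell$ has a control $a_i\in\mathbb R^m$.
3. Agent $c$ has a control $f\in\mathbb R^m$ and a quiet register $q(t+1)=f(t)$.
4. A quiet scalar $\sigma$ is defined by cases.
   - In (I), $\sigma=y$.
   - In (II), $\sigma$ is a state of $b$ with $\sigma(t+1)=p_1^0(t)$.
   - In (III), each $j_k$ has a scalar control $g_k$ and a quiet state $\sigma_k(t+1)=g_k(t)$, and $\sigma=\sigma_h$. Agents $b$ and $c$ also have scalar controls $d_b$ and $d_c$.
5. All agents are padded to a common dimension with loud states that are pure noise, and with controls that do not affect the dynamics.

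The *residuals* are

$$v,\qquad a_{i_{k-1}}-a_{i_k}\ \ (1\le k\le\ell),\qquad a_c-q,\qquad\text{and, in (III),}\quad d_b-d_c,\quad d_c-y .$$

The stage cost is $|x|^2+|u|^2$ plus one charge for each residual $\varrho$.

- If $\varrho$ involves only controls of one agent or of a cost-coupled pair, the charge is $\eta^{-2}|\varrho|^2$.
- Otherwise we add a quiet *error state* $e(t+1)=\varrho(t)$ and charge $\eta^{-2}|e|^2$. The error states for $a_c-q$ and $d_c-y$ belong to $c$. The error state for a state-coupled pair belongs to the head of a state edge joining the pair.

These dynamics respect $\mathcal G_S$, and every charge is supported on some set $\mathcal I_C^k$. Dividing each term $|u_j|^2$ equally among the sets $\mathcal I_C^k$ that contain $j$ makes every $R_k$ positive definite. Inspecting the three cases gives the property on which the proof rests:

> $(\ast)$ Agent $b$ observes no coordinate of $c$. Every coordinate that it observes is loud, is an error state, or is $\sigma$.

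Let $K_0$ set $v=-Fp^h$ and all other controls to zero. This gain is local, its closed loop is nilpotent, and its cost is at most $C\gamma^2(n+m)\eta^{-2}$.

Dividing the quiet coordinates by $\eta$ gives unit noise without changing costs or sparsity patterns. After this rescaling,

$$\|A\|,\|B\|\le C\gamma/\eta,\qquad \eta^2I\preceq S\preceq2I,\qquad I\preceq R\preceq C\eta^{-2}I .$$

This proves the bound on $\Theta$. We continue in the unscaled coordinates.

Under every gain,

$$p^h(t+h+1)=Fp^h(t)+Ga_o(t)+v(t)+\omega(t),\tag{6}$$

where $\omega(t)$ is centered, is independent of $x(t)$, and has $I\preceq\operatorname{Cov}\omega(t)\preceq(h+1)I$.

### Proof of (a)

Define $K^\xi$ by $v=0$, $f=\xi p_1^{h-1}$, and the following rules.

- In (I), $a_i=\xi y$ for every agent on the path.
- In (II) and (III), $a_c=\xi y$ and $a_b=\xi\sigma$.
- In (III), also $g_1=p_1^0$, $g_k=\sigma_{k-1}$ for $k\ge2$, $d_c=y$ and $d_b=\sigma$.

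All other controls are zero. This gain is structured.

Assume $H(\xi)<\infty$, since otherwise there is nothing to prove. By (6), the subsystem $(p^0,\dots,p^h)$ is stable and $\|p^k\|_2^2\le\|p^h\|_2^2\le(h+1)H(\xi)$. The remaining states contain no feedback loop, so the whole closed loop is stable.

The difference $\sigma-y$ is a signed sum of at most $2h$ quiet noises. Also, $a_c(t+1)-q(t+1)$ equals $\xi$ times the fresh noise of $y$, minus the fresh noise of $q$. Hence every residual and every error state has mean square at most $C\eta^2(|\xi|^2+m)$.

Apart from padding, each remaining signal is a delayed copy of $p_1^0$ or of $\xi p_1^0$, up to quiet noise of that same size. Since $H(\xi)\ge n$, the total cost is at most $C(1+|\xi|^2)(H(\xi)+m)$.

### Proof of (b)

Let $K$ be any stabilizing structured gain. Write $J=J(K)\ge1$ and work in steady state. The form of the cost gives

$$\|x\|_2,\ \|u\|_2\le\sqrt J,\qquad \|e\|_2,\ \|\varrho\|_2\le\eta\sqrt J,\tag{7}$$

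where $e$ collects all error states and $\varrho$ is any residual. By (6), $\|y\|_2\ge1$. Define

$$\xi(K)=\mathbb E[a_oy]/\mathbb E[y^2].$$

This map is continuous, and $\xi(K^\xi)=\xi$. From now on, assume $104N\gamma^2\eta J^2\le1$.

**Step 1: agent $b$ effectively uses only $\sigma$.** By $(\ast)$, we can write

$$a_b=\kappa\sigma+K'x'+K''e',$$

where $x'$ and $e'$ are the loud coordinates and error states that $b$ observes. The difference $a_b-q$ is a sum of $\ell+1\le N$ residuals, so $\|a_b-q\|_2\le N\eta\sqrt J$.

The state covariance dominates the diagonal covariance of the fresh noise. The coordinates $\sigma,x',e',q$ are distinct. Therefore

$$\|K'\|_F^2+\eta^2\|K''\|_F^2\le\|a_b-q\|_2^2\le N^2\eta^2J .$$

With (7), this gives $\|a_b-\kappa\sigma\|_2\le2N\eta J$.

In case (III), the difference $d_b-y$ is a sum of two residuals, and $b$ does not observe $y$. The same argument gives $\|d_b-\kappa_0\sigma\|_2\le2N\eta J$ for a scalar $\kappa_0$. In cases (I) and (II), we have $\|y-\sigma\|_2\le\sqrt2\eta$, and we put $\kappa_0=1$. Since $\|a_o-a_b\|_2\le N\eta\sqrt J$, in all three cases

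$$\|a_o-\kappa\sigma\|_2\le\delta,\qquad\|y-\kappa_0\sigma\|_2\le\delta,\qquad\delta:=3N\eta J\le\tfrac12 .$$

**Step 2: the plant receives nearly static output feedback.** We have $\|\kappa_0\sigma\|_2\ge\frac12$ and $\|\kappa\sigma\|_2\le\sqrt J+\frac12$. Hence $\xi'=\kappa/\kappa_0$ is well defined and $|\xi'|\le3\sqrt J$. It follows that

$$\|a_o-\xi'y\|_2\le(1+3\sqrt J)\delta\le12N\eta J^{3/2}.$$

The vector $\xi=\xi(K)$ is the least-squares coefficient of $a_o$ on $y$. It therefore satisfies the same bound, and also $\|\xi y\|_2\le\|a_o\|_2\le\sqrt J$.

**Step 3: a Lyapunov inequality.** Rewrite (6) as

$$p^h(t+h+1)=F_\xi p^h(t)+\zeta(t)+\omega(t),\qquad\zeta=G(a_o-\xi y)+v .$$

Step 2 and (7) give $\|\zeta\|_2\le13N\gamma\eta J^{3/2}$ and $\|F_\xi p^h\|_2\le2\gamma\sqrt J$.

Let $X=\operatorname{Cov}(p^h)$, and take covariances on both sides. The two cross terms between $F_\xi p^h$ and $\zeta$ have total norm at most $52N\gamma^2\eta J^2\le\frac12$. Hence

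$$X\succeq F_\xi XF_\xi^\top+\tfrac12I .$$

Iterating this inequality and taking traces gives $H(\xi)\le2\operatorname{Tr}X\le2J$. ∎

## F Proofs of Theorem 5.1 and Corollary 5.1

**Part (a).** Not-all-equal 3-SAT is NP-complete (Schaefer, 1978). Apply Lemma 5.2, and let $\gamma$ be a polynomially bounded integer upper bound on $\max\{1,\|F\|,\|G\|\}$. By Proposition 5.1(a), there is an integer $\Gamma$, polynomial in the formula size and independent of $\eta$, such that satisfiable formulas give $J_*\le\Gamma$.

For an integer $M\ge1$, choose

$$\eta=(104N\gamma^2M^2\Gamma^2)^{-1}.$$

By Proposition 5.1(b), unsatisfiable formulas give $J_*>M\Gamma$. Moreover, $\Theta\le\Gamma'M^4$ for a polynomially bounded integer $\Gamma'$ that does not depend on $M$.

Take $M=\max\{\Gamma',n_x^k\}$. Then $M\ge\max\{\Theta^{1/5},n_x^k\}$, and $\Theta$ is polynomial in $n_x$. A gain within factor $M$ of optimal has cost at most $M\Gamma$ exactly when the formula is satisfiable. The stability and cost of a rational gain can be computed from (1) in polynomial time. This proves NP-hardness.

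A polynomial-time learner, reading its observations to finite precision, can be run on a simulation of this instance. It would give a bounded-error polynomial-time algorithm for the same NP-complete problem.

**Part (b).** For rational $\rho\in[0.9,1)$, take $m=1$ and

$$F=\begin{pmatrix}3\rho&1&0\\-3\rho^2&0&1\\\rho^3&0&0\end{pmatrix},\qquad G=-Fe_1 .$$

The characteristic polynomial of $F_\xi$ is $(1-\xi)(z-\rho)^3+\xi z^3$. At $\xi=1$ the matrix is a shift, so $H(1)=6$. Hence $J_*\le14C$, uniformly in $\rho$ and $\eta$.

For $\xi\le1/9$, let $\tau\in(-1,\frac12]$ be the real cube root of $\xi/(1-\xi)$. The eigenvalues of $F_\xi$ are $\rho/(1+\tau\omega)$, where $\omega^3=1$. One of them has modulus at least $\rho$. For $\tau\le0$, take $\omega=1$. For $\tau>0$, take $\omega\ne1$ and use $|1+\tau\omega|^2=1-\tau+\tau^2$. At $\xi=1/9$, this modulus is $\rho/\sqrt{3/4}>1$. Thus

$$H(\xi)\ge\frac1{1-\rho^2}\quad\text{for }\xi<\tfrac19,\qquad H(\tfrac19)=\infty .$$

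Choose $\rho$ so that $1/(2(1-\rho^2))>14CM$, and put $\bar J=C(H(0)+1)+1$. Then choose $\eta$ so small that Proposition 5.1(b) applies on $\{J<\bar J\}$ and that $1/(4\eta^2)>14CM$. The instance is open-loop stable because $F$ is stable.

Let $K^\circ$ be the gain $K^\xi$ for $\xi=0$. Let $\mathcal C$ be its connected component in the open set of structured gains with $J<\bar J$. On $\mathcal C$, the continuous function $\xi(K)$ takes the value $0$ and never equals $1/9$, so it stays below $1/9$. Every $K\in\mathcal C$ therefore satisfies

$$J(K)\ge\tfrac12H(\xi(K))>14CM\ge MJ_* .$$

The set $\mathcal C\cap\{J\le J(K^\circ)\}$ is compact. So $J$ attains its minimum on the open set $\mathcal C$, and this point is the required local minimizer.

In cases (I) and (II), we have $K^\circ=0$. For small $\alpha$, the smoothness estimate of Appendix B shows that $J\le J(K_l)$ on the segment from $K_l$ to $K_{l+1}$. Hence the iterates remain in $\mathcal C$.

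In case (III), the matrices $A$ and $B$ are block diagonal with respect to individual agents. The only off-diagonal cost blocks join $b$ and $c$, and neither of these agents observes the other. By (4), the gradient at a local gain is local, so all iterates from zero are local.

Under a local stabilizing gain, $d_b$ and $y$ are independent. Hence $1\le\|d_b-y\|_2\le2\eta\sqrt{J(K)}$. This gives $J(K_l)\ge1/(4\eta^2)>MJ_*$ for all $l$.

**Part (c).** Take

$$F=\begin{pmatrix}2&1\\0&0\end{pmatrix},\qquad G=e_2 .$$

Every $F_\xi$ has trace $2$ and so is not stable. By Proposition 5.1(b), $J_*\to\infty$ as $\eta\to0$.

In the definition of $K^\xi$, replace multiplication of a scalar signal $z$ by $\xi$ with the filter

$$z(t)\ \longmapsto\ -\tfrac43z(t)+\tfrac8{27}z(t-h-1).$$

Each agent applies this filter to a signal that it observes, so the result is a causal policy. On the time scale $h+1$, recursion (6) now has characteristic polynomial

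$$\lambda^3-2\lambda^2+\tfrac43\lambda-\tfrac8{27}=(\lambda-\tfrac23)^3 .$$

The plant is therefore stable, with variance bounded independently of $\eta$. As in the proof of Proposition 5.1(a), each residual is a fixed finite linear combination of quiet noises. The cost of this policy is thus bounded independently of $\eta$. Taking $\eta$ small proves (c).

**The corollary.** Theorems 3.1 and 4.1 show that statement 1 implies statements 2 and 3. It also implies statement 4. Since $J_*\ge\operatorname{Tr}S\ge1/\Theta$, it suffices to run (2) to accuracy $1/\Theta$, computing gradients from (1) and absorbing rounding errors into $\delta$.

If statement 1 fails, then parts (c) and (b) of Theorem 5.1 refute statements 2 and 3, respectively. Part (a) refutes statement 4 unless $\mathrm P=\mathrm{NP}$. ∎
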